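# Exponential Step Sizes Are Universal for Non-Convex SGD: Decay, Warm-up, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can Stochastic Gradient Descent (SGD) gain from tuning its entire step size schedule, instead of the two parameters of an exponential decay? We study this question on each individual smooth non-convex function and for every bounded measure of the quality of the last iterate. Each schedule is evaluated under the worst unbiased noise of a given variance. We prove that every non-increasing schedule with $T$ steps of size $o(T^{-1/3})$ is matched by an exponential schedule that is longer by a logarithmic factor. After adding an exponential warm-up, the same holds against all schedules that first increase and then decrease. The matching schedule depends only on the number of steps of its competitor, their sum, and a lower bound on them. We also prove three lower bounds. The logarithmic factor is unavoidable. Without warm-up, $\Omega(T^{3/2})$ steps can be necessary. Finally, the threshold $T^{-1/3}$ is sharp: against steps of size $\eta$, the overhead is $1+T\eta^3$, up to a logarithm.

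## 1. Introduction

Running SGD for $T$ iterations requires choosing $T$ step sizes. In practice, one selects a shape with one or two parameters and tunes only those. Li, Zhuang, and Orabona (2021) gave theoretical support to two such shapes, the exponential and the cosine, by proving that they adapt to the noise level under the Polyak-Łojasiewicz (PL) condition. In their experiments, these two shapes were competitive with finely tuned stagewise schedules. They also observed that no experiment of this kind can be exhaustive, because a schedule with more milestones might always do better.

Convergence rates do not settle this issue either. A rate concerns the hardest function in a class and one fixed criterion. A tuned schedule can exploit the particular landscape. Moreover, the criterion of interest may be the test error, or the basin in which the algorithm ends.

In this paper, we compare schedules directly, without passing through a rate. We fix the function and the starting point. We then show that every distribution of the last iterate that noise can produce under the exponential schedule can also be produced, up to a small error in total variation, under the competing schedule. Hence, any guarantee for the competitor that uses only unbiasedness and bounded variance passes to the exponential schedule.

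Our contributions are the following.

- On *every* smooth function bounded from below, the exponential step size matches all non-increasing schedules with peak $o(T^{-1/3})$, at a logarithmic overhead (Theorem 1). Neither convexity nor the PL condition is needed.
- Exponential warm-up followed by exponential decay does the same against all unimodal schedules (Theorem 2). Both results follow from a general comparison theorem (Theorem 3).
- No single schedule achieves a smaller order of overhead, and the cosine step size has a polynomial one (Theorem 4). Warm-up can save a polynomial factor over *all* non-increasing schedules (Theorem 5).
- The exponent $1/3$ is sharp, and our bound on the overhead above this threshold is tight up to a logarithm (Theorem 6).

Section 2 discusses earlier work and Section 3 gives the setting. Section 4 contains the universality results and Section 5 the lower bounds. The remaining proofs are in the Appendix.

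## 2. Related Work

**Exponential step size.** Ge et al. (2019) proved that geometric decay is nearly minimax for the last iterate in least squares. After Li, Zhuang, and Orabona (2021), further rates were obtained by Wang et al. (2021) and Vaswani et al. (2022). In simulated annealing on finite spaces, Catoni (1992) showed that horizon-dependent exponential cooling attains the optimal convergence exponent. Each of these results concerns a specific criterion.

**Optimal schedules.** For the objective gap of convex functions, linear decay is optimal in the worst case (Defazio et al., 2023). The exact minimax schedules were found by Grimmer and Shen (2026) and Condat and Richtárik (2026). Attia and Koren (2025) quantified the robustness of annealing to a misspecified peak. Schedules fitted to a given instance are known for quadratics (Pan et al., 2022) and for power-law kernel regression (B. Li et al., 2026). The latter work also shows that cosine decay saturates, and the cosine bound in Theorem 4 reflects the same effect. Naganuma et al. (2026) search over shapes empirically. We know of no earlier result that compares one schedule with all decaying schedules on each non-convex function.

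**Warm-up.** Recent explanations of warm-up use curvature that decreases with the objective gap (Riabinin et al., 2026), or quadratic modes near the stability limit (Topollai and Choromanska, 2026). Theorem 5 uses only ordinary smoothness, and the schedule with warm-up stays far below that limit.

**Techniques.** Our way of comparing schedules is modeled on the deficiency of statistical experiments (Le Cam, 1964). Viewing the step size as a noise intensity is standard in diffusion models of SGD (Q. Li et al., 2017). Evaluating a gradient at a uniformly random time is the idea behind the randomized midpoint method (Shen and Lee, 2019), and it also appears in Cutkosky et al. (2023). Here it is used only in the analysis. Oracles that are unbiased because of a rare large response are common in lower bounds (Arjevani et al., 2023). Theorem 6 combines two known phenomena: noise can offset the descent of SGD (Drori and Shamir, 2020), and discrete steps deviate systematically from the gradient flow (Barrett and Dherin, 2021).

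## 3. Problem Set-up

**Notation.** Norms are Euclidean, and $c,C$ denote positive absolute constants. A *schedule* is a finite sequence $\eta=(\eta_1,\dots,\eta_T)$ of positive numbers; zero steps are discarded. Its *total* is $S=\sum_t\eta_t$ and its *peak* is $\bar\eta=\max_t\eta_t$. It is *unimodal* if it is non-decreasing up to some index and non-increasing from that index on.

**Setting and Assumptions.** We fix $f:\mathbb R^d\to\mathbb R$, a starting point $x_1$, and $b>0$. SGD performs the updates
$$x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\xi_t\big).$$

- **(A1)** $\nabla f$ is $L$-Lipschitz, and $\Delta:=f(x_1)-\inf f<\infty$.
- **(A2)** Conditionally on $\xi_1,\dots,\xi_{t-1}$, the noise $\xi_t$ has mean zero and $\|\xi_t\|^2$ has mean at most $b$.

We call a run *admissible* if it satisfies (A2). A *criterion* is any Borel function $\ell:\mathbb R^d\to[0,1]$, such as the test error or the indicator of a failure. The *risk* of a schedule is
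$$\mathcal R_\ell(\eta)=\sup_{\text{admissible runs}}\mathbb E\,\ell(x_{T+1}).$$
For a second schedule $\gamma=(\gamma_1,\dots,\gamma_N)$, with iterates $y_1=x_1,\dots,y_{N+1}$, define
$$\delta(\gamma,\eta)=\sup_{\text{runs of }\gamma}\ \inf_{\text{runs of }\eta}\ \mathrm{TV}\big(\mathrm{Law}(y_{N+1}),\mathrm{Law}(x_{T+1})\big),$$
where both runs are admissible. Then
$$\mathcal R_\ell(\gamma)\le \mathcal R_\ell(\eta)+\delta(\gamma,\eta)\qquad\text{for all criteria }\ell.\tag{1}$$

**Discussion on the assumptions.** (A2) is the usual bounded variance model, which is the case $a=0$ of the noise assumption of Li, Zhuang, and Orabona (2021). The function is fixed, and only the noise is worst-case. We do not compare two schedules under the same oracle: an oracle could be exact at the points visited by one schedule and noisy elsewhere. On the other hand, dependence of the noise on the whole past plays no role. Drawing $\xi_t$ from its conditional law given $x_t$ preserves (A2) and the law of each iterate.

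**Exponential and Two-Sided Exponential Step Size.** Given a total $S$, a number $r>0$, and a length $N$, the exponential schedule is
$$\gamma_i=\frac{S+r}{n}\,\alpha^i,\qquad \alpha=\Big(1+\frac Sr\Big)^{-1/N},\qquad n=\frac{\alpha}{1-\alpha}.\tag{2}$$
This is the usual schedule $\gamma_0\alpha^i$, parametrized so that its total is $S$. For even $N$, the *two-sided exponential schedule* consists of schedule (2) with parameters $(S/2,r,N/2)$, preceded by its mirror image.

## 4. Universality of Exponential Step Sizes

### 4.1 Noise and Elapsed Time

Measure time by the sum of the steps taken so far. A step of size $\eta$ injects variance at most $\eta^2b$, that is, $\eta b$ per unit of time. So, between two schedules with the same total, the one with smaller steps at every time is less exposed to the noise.

At time $s$, a non-increasing schedule with $T$ steps must still cover the remaining time $S-s$. Its current step is therefore at least $(S-s)/T$. *A schedule whose step is proportional to the remaining time is exponential.* Hence, the exponential schedule lies below all non-increasing schedules at once.

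For a diffusion, this would finish the argument. For SGD, the two schedules also have different drifts, and a non-convex function can amplify a discrepancy by a factor $e^{LS}$. So, we must make the competitor follow the exponential run without accumulating any error, using only unbiased noise.

The obvious attempt is to match the two runs at the end of each step of the competitor. This leaves a bias of order $L\sqrt{\eta\gamma b}$ per step, which is affordable only for steps up to order $T^{-1/2}$. We will remove this bias by matching the runs at random times, through a conditional expectation.

### 4.2 Universality Guarantees

In the next two theorems, $\eta$ has $T$ steps, all in $[r,1/L]$, and total $S\ge 1/L$. We write $\Lambda=\ln(1+S/r)$.

**Theorem 1 (Exponential step size).** *Assume (A1), and let $\eta$ be non-increasing. Let $\gamma$ be the exponential schedule with parameters $(S,r,N)$, where $N\ge1300\,T\Lambda$. Then*
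$$\delta(\gamma,\eta)\le C\left(\frac{L^2\bar\eta\,\Delta}{b}+\frac{L^3\bar\eta\,S^2\Lambda}{N}\right).\tag{3}$$

**Theorem 2 (Two-sided exponential step size).** *Assume (A1), and let $\eta$ be unimodal. Let $\gamma$ be the two-sided exponential schedule with parameters $(S,r,N)$, where $N\ge1300\,T\Lambda$ is even. Then (3) holds.*

**Size of the error.** Since $S\le T\bar\eta$, both theorems give, for every criterion,
$$\mathcal R_\ell(\gamma)\le\mathcal R_\ell(\eta)+C\left(\frac{L^2\bar\eta\Delta}{b}+T(L\bar\eta)^3\right).$$
On a fixed problem, the error vanishes as soon as $\bar\eta=o(T^{-1/3})$. This includes the scaling $\bar\eta\asymp T^{-1/2}$ prescribed by the standard non-convex and convex analyses, for which the error is $O(T^{-1/2})$. For larger steps, the second term of (3) is at most $\varepsilon$ with an overhead
$$N/T=O\big(\Lambda\,(1+T(L\bar\eta)^3/\varepsilon)\big).$$
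The choice $r=S/T^3$ covers constant, linear, and cosine schedules, and gives $\Lambda=O(\ln T)$. Some dependence on $b$ is necessary, because without noise two schedules generally end at different points.

**One hyperparameter.** Once $N$ and $r$ are fixed, only the total $S$ remains to be tuned. The same schedule matches all competitors with that total, whatever their milestones, decay profile, and (in Theorem 2) length of warm-up.

**Unbounded criteria.** Suppose that $h\ge0$ and that $\mathbb E\,h(x_{T+1})\le B$ for all admissible runs of $\eta$. By (1) and Markov's inequality, every admissible run of $\gamma$ satisfies $h(y_{N+1})\le B/\varepsilon$ with probability at least $1-\varepsilon-\delta(\gamma,\eta)$.

**Comparing arbitrary schedules.** Let $\eta$ and $\gamma$ have the same total. Put $s_t=\sum_{j\le t}\eta_j$, $\theta_i=\sum_{j\le i}\gamma_j$, and $I_t=[s_{t-1},s_t)$. We say that $\gamma$ *refines* $\eta$ if $\gamma_i\le\eta_t/300$ whenever $[\theta_{i-1},\theta_i)$ meets $I_t$. We call $t$ a *jump* if $t=1$ or $\eta_t>2\eta_{t-1}$, and we denote by $J(\eta)$ the sum of $\eta_t$ over the jumps.

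**Theorem 3 (Comparison).** *Assume (A1) and $\bar\eta\le1/L$. If $\gamma$ refines $\eta$, then*
$$\delta(\gamma,\eta)\le1016\,L^2\bar\eta\left(\frac{2\Delta}{b}+L\sum_{i=1}^N\gamma_i^2\right)+8L^2\bar\gamma\,J(\eta).$$

**Restarts.** Suppose that $\eta$ is a concatenation of $k$ unimodal pieces. By Lemma 3 below, one two-sided exponential schedule per piece gives a refinement with $O(T\Lambda)$ steps, and $J(\eta)\le2k\bar\eta$. Theorem 3 then bounds the error by $C\big(L^2\bar\eta\Delta/b+T(L\bar\eta)^3+k(L\bar\eta)^2\big)$.

**Proofs of the Theorems.** We use three lemmas. The first is the standard descent inequality (Li, Zhuang, and Orabona, 2021, Lemma 1), summed over the iterations. The other two are proved in the Appendix.

**Lemma 1.** *Assume (A1) and $\bar\gamma\le1/L$. Every admissible run of $\gamma$ satisfies*
$$\sum_i\gamma_i\,\mathbb E\|\nabla f(y_i)\|^2\le2\Delta+Lb\sum_i\gamma_i^2.$$

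The next lemma says that unbiased noise can follow a slightly biased process exactly, with high probability.

**Lemma 2.** *Let $X_1=x_1,X_2,\dots,X_{T+1}$ be square-integrable and adapted to a filtration $(\mathcal G_t)$. Define*
$$e_t=\frac{X_t-X_{t+1}}{\eta_t}-\nabla f(X_t),\qquad u_t=\mathbb E[e_t\mid\mathcal G_t],\qquad v_t=\mathbb E\big[\|e_t-u_t\|^2\mid\mathcal G_t\big].$$
*On an extension of the probability space, there is an admissible run of $\eta$ such that*
$$\mathbb P(x_{T+1}\ne X_{T+1})\le\sum_{t=1}^T\Big(\frac2b\,\mathbb E\|u_t\|^2+\mathbb P(v_t>b/2)\Big).$$

**Lemma 3.** *Let $\eta$ be non-increasing (respectively, unimodal), with $T$ steps of size at least $r$ and total $S$. Let $\gamma$ be the exponential (respectively, two-sided exponential) schedule with parameters $(S,r,N)$, where $N\ge1300\,T\Lambda$. Then $\gamma$ refines $\eta$, $\bar\gamma\le8S\Lambda/N$, and $J(\eta)\le2\bar\eta$.*

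*Proof of Theorem 3.* Fix an admissible run $y_{i+1}=y_i-\gamma_i(\nabla f(y_i)+\xi_i)$. We will build a process with $X_{T+1}=y_{N+1}$ and apply Lemma 2 to it. All the variables below are square-integrable because $\nabla f$ is Lipschitz.

*Step 1: interpolation.* For $s\in[\theta_{i-1},\theta_i)$, let $y(s)=y_i$ and $q(s)=\nabla f(y_i)$. For $s\in[0,S]$, let $\mathcal F(s)=\sigma(\xi_i:\theta_i\le s)$, and define
$$M(s)=\sum_{i:\,\theta_i\le s}\gamma_i\xi_i,\qquad Y(s)=x_1-\int_0^sq-M(s).$$
Then $M$ is an $\mathcal F(s)$-martingale, $Y(S)=y_{N+1}$, and
$$Y(s)=y(s)-(s-\theta_{i-1})\,q(s)\qquad\text{for }s\in[\theta_{i-1},\theta_i).\tag{4}$$
Put
$$\bar q_t=\frac1{\eta_t}\int_{I_t}q,\qquad A_t^2=\frac1{\eta_t}\int_{I_t}\|q\|^2,\qquad \mathcal E=L^2\sum_{t=1}^T\eta_t^2\,\mathbb EA_t^2.$$
By Lemma 1,
$$\mathcal E\le L^2\bar\eta\int_0^S\mathbb E\|q\|^2\le L^2\bar\eta\Big(2\Delta+Lb\sum_i\gamma_i^2\Big).\tag{5}$$

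The steps $\gamma_i$ with $\theta_i\in(s_{t-1},s_t]$ are at most $\eta_t/300$, and their sum is at most $2\eta_t$. Hence, for $s_{t-1}\le s\le s'\le s_t$,
$$\mathbb E\big[\|M(s')-M(s)\|^2\mid\mathcal F(s)\big]\le\min\Big\{2b\bar\gamma\eta_t,\ \frac{b\eta_t^2}{144}\Big\}.\tag{6}$$
For $s\le s'$ in $I_t$, smoothness, (4), and $\int_{I_t}\|q\|\le\eta_tA_t$ give
$$\|q(s')-\nabla f(Y(s))\|\le L\big(\eta_t\|q(s')\|+\eta_tA_t+\|M(s')-M(s)\|\big).\tag{7}$$

*Step 2: the process.* If $t$ is a jump, or if $t=T+1$, let $\tau_t=s_{t-1}$. For all other $t$, draw $\tau_t$ uniformly from $I_t$, independently of each other and of the run. Let $\mathcal G_t$ be generated by $\tau_1,\dots,\tau_t$ and by the noises $\xi_i$ with $\theta_i\le\tau_t$. Conditioning on $\mathcal G_t$ amounts to fixing $\tau_1,\dots,\tau_t$ and conditioning on $\mathcal F(s)$ at $s=\tau_t$.

Set $X_{T+1}=Y(S)$. For $t\le T$, set
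$$X_t=\mathbb E[Y(s_t)\mid\mathcal G_t]+\eta_tp_t,\qquad
p_t=\begin{cases}\mathbb E[\bar q_t\mid\mathcal G_t]&\text{if $t$ is a jump},\\ q(\tau_t)&\text{otherwise.}\end{cases}$$
At a jump we have $X_t=Y(s_{t-1})$. In particular, $X_1=x_1$.

So, $X_{t+1}=Y(s_t)$ if $t+1$ is a jump or $t=T$. In the remaining case,
$$X_{t+1}-Y(s_t)=\mathbb E\big[\eta_{t+1}\big(q(\tau_{t+1})-\bar q_{t+1}\big)-\big(M(s_{t+1})-M(s_t)\big)\ \big|\ \mathcal G_{t+1}\big].\tag{8}$$
The right-hand side has mean zero given $\mathcal G_t$, because $\tau_{t+1}$ is uniform and $M$ is a martingale. Thus, in all cases,
$$\mathbb E[X_{t+1}\mid\mathcal G_t]=\mathbb E[Y(s_t)\mid\mathcal G_t]=X_t-\eta_tp_t.$$
The bias in Lemma 2 is therefore $u_t=p_t-\nabla f(X_t)$.

*Step 3: the bias.* Suppose that $t$ is not a jump. Then $\|u_t\|\le L\|X_t-y(\tau_t)\|$. By (4), for some $h\in[0,\eta_t]$,
$$X_t-y(\tau_t)=(\eta_t-h)\,q(\tau_t)-\mathbb E\Big[\int_{\tau_t}^{s_t}q\ \Big|\ \mathcal G_t\Big].$$
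No increment of $M$ appears here, which is the purpose of the construction. Since $\mathbb E\|q(\tau_t)\|^2=\mathbb EA_t^2$, we obtain $\mathbb E\|u_t\|^2\le4L^2\eta_t^2\,\mathbb EA_t^2$.

If $t$ is a jump, we average (7) over $s'\in I_t$ with $s=s_{t-1}$, and we use (6). This gives $\mathbb E\|u_t\|^2\le8L^2\eta_t^2\,\mathbb EA_t^2+4L^2b\bar\gamma\eta_t$. Hence,
$$\sum_t\mathbb E\|u_t\|^2\le8\mathcal E+4L^2b\bar\gamma\,J(\eta).\tag{9}$$

*Step 4: the variance.* Write $[Z]_t=(\mathbb E[\|Z\|^2\mid\mathcal G_t])^{1/2}$. The vector $Z_t=Y(\tau_t)-(s_t-\tau_t)\nabla f(Y(\tau_t))$ is $\mathcal G_t$-measurable, so
$$\eta_t\sqrt{v_t}\le[X_{t+1}-Z_t]_t\le[Y(s_t)-Z_t]_t+[X_{t+1}-Y(s_t)]_t.$$
For the first term, we have
$$Y(s_t)-Z_t=-\int_{\tau_t}^{s_t}\big(q-\nabla f(Y(\tau_t))\big)-\big(M(s_t)-M(\tau_t)\big).$$
By (6), (7), and $L\eta_t\le1$,
$$[Y(s_t)-Z_t]_t\le2L\eta_t^2[A_t]_t+(1+L\eta_t)\frac{\eta_t\sqrt b}{12}\le2L\eta_t^2[A_t]_t+\frac{\eta_t\sqrt b}{6}.$$

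The second term is zero unless (8) applies, in which case $\eta_{t+1}\le2\eta_t$. Given the run, $\bar q_{t+1}$ is the mean of $q(\tau_{t+1})$, so it minimizes the mean squared deviation. Using (6) and (7) again,
$$[q(\tau_{t+1})-\bar q_{t+1}]_t\le[q(\tau_{t+1})-\nabla f(Y(s_t))]_t\le2L\eta_{t+1}[A_{t+1}]_t+\frac{\sqrt b}{12}.$$
Jensen's inequality in (8) now yields
$$[X_{t+1}-Y(s_t)]_t\le2L\eta_{t+1}^2[A_{t+1}]_t+\frac{\eta_{t+1}\sqrt b}6.$$

Adding the two bounds gives $\sqrt{v_t}\le\sqrt b/2+W_t$, where
$$W_t=2L\eta_t[A_t]_t+4L\eta_{t+1}[A_{t+1}]_t$$
and the last term is absent for $t=T$. We have $\sum_t\mathbb EW_t^2\le40\,\mathcal E$, and $v_t>b/2$ implies $W_t>\sqrt b/5$. By Markov's inequality,
$$\sum_t\mathbb P(v_t>b/2)\le1000\,\mathcal E/b.\tag{10}$$

Lemma 2, (9), and (10) give an admissible run of $\eta$ with
$$\mathbb P(x_{T+1}\ne y_{N+1})\le1016\,\mathcal E/b+8L^2\bar\gamma J(\eta).$$
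The theorem follows from (5). ∎

*Proof of Theorems 1 and 2.* By Lemma 3, Theorem 3 applies. We have $\sum_i\gamma_i^2\le\bar\gamma S\le8S^2\Lambda/N$. Since $LS\ge1$, we also have $L^2\bar\gamma J(\eta)\le16L^3\bar\eta S^2\Lambda/N$. This proves (3). ∎

## 5. Lower Bounds

In this section, $d=2$, $b=1$, and $T$ is even and larger than an absolute constant. All schedules have steps at most $1/(2L)$. A *problem* is a triple $(f,x_1,\ell)$. The proofs are in the Appendix.

The first two results have $S=\sqrt T$, steps in $[1/T,2/\sqrt T]$, and bounded $\Delta$. In this setting, Theorems 1 and 2 use $O(T\ln T)$ steps and have error $O(T^{-1/2})$.

**Theorem 4 (The logarithm is necessary).** *There is a finite family of quadratic problems with $L=1$ and $\Delta\le1$ such that each has a non-increasing schedule with $T$ steps in $[1/T,2/\sqrt T]$, total $\sqrt T$, and risk at most $1/10$. Moreover:*

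1. *A schedule of any shape with risk at most $1/2$ on all these problems has at least $cT\ln T$ steps.*
2. *On one of these problems, risk at most $1/2$ requires $cT\ln T$ steps for every schedule $\gamma_0\alpha^i$ with $\alpha\le1$. It requires $cT^{7/6}$ steps for every cosine schedule $\frac{\gamma_0}{2}(1+\cos\frac{i\pi}{N})$.*

**Theorem 5 (Warm-up is necessary).** *There is a problem with $L=1$ and $\Delta\le401$ on which a non-decreasing schedule with $T$ steps in $[1/T,2/\sqrt T]$ and total $\sqrt T$ has risk at most $1/10$. On the same problem, every non-increasing schedule with risk at most $1/2$ has at least $cT^{3/2}$ steps.*

The starting point in Theorem 5 is close to a ridge between two basins. Noise at that stage is never forgotten, so the first steps must be small.

**Theorem 6 (The threshold is sharp).** *Let $\eta\in[T^{-1/3},1/6]$. There is a problem with $L=3$ and $\Delta\le CT^{-1/3}$ with the following properties.*

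1. *The schedule with $T$ constant steps $\eta$ has risk at most $1/10$.*
2. *Let $\gamma$ be unimodal, with total at least $\eta T$ and at most $c\,\eta^3T^2$ steps. Suppose that it cools down, in the sense that $\gamma_i\le c\eta$ whenever $\sum_{j>i}\gamma_j\le3$. Then $\gamma$ has risk at least $3/4$.*

The schedules of Theorems 1 and 2 cool down, because their steps in the last three units of time are $O(1/T)$ by (11) below. To match this competitor, they need an overhead $N/T\ge cT\eta^3$. By (3), an overhead $O((1+T\eta^3)\ln T)$ is enough. So, the overhead is logarithmic below the scale $T^{-1/3}$ and grows polynomially above it.

The construction has two parts. First, the noise slowly lifts the iterate up a ratchet. Then, the iterate descends a curved valley, where small steps and steps of size $\eta$ follow distinguishable paths.

## 6. Conclusion

On every smooth non-convex function, and for steps below the scale $T^{-1/3}$, tuning the shape of a unimodal schedule saves at most a logarithmic factor over exponential warm-up and decay. The logarithm, the warm-up, and the restriction on the steps are all necessary.

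These statements concern the last iterate of plain SGD under worst-case noise of bounded variance, and we have not optimized the constants. Lemma 2 uses rare large noise values, so guarantees that assume light tails do not transfer automatically. The corresponding threshold for light-tailed noise remains open, as does the extension to coordinate-wise methods.

## A. Appendix

### A.1 Proofs in Section 4

*Proof of Lemma 2.* Let $U_1,\dots,U_T$ be uniform on $[0,1]$, independent of each other and of everything else. Put
$$\pi_t=\frac{\|u_t\|^2}{\|u_t\|^2+b/2}.$$
The run starts in an *active* state. At step $t$, choose the noise as follows.

- If the run is active, $v_t\le b/2$, and $U_t\ge\pi_t$, use $\xi_t=e_t$. The run stays active.
- If the run is active, $v_t\le b/2$, and $U_t<\pi_t$, use $\xi_t=-bu_t/(2\|u_t\|^2)$. The run becomes inactive.
- Otherwise, use $\xi_t=0$. The run is inactive from then on.

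While the run is active, $x_t=X_t$. Condition on $\mathcal G_t$ and $U_1,\dots,U_{t-1}$, which determine the past of the run. If the run is active and $v_t\le b/2$, the mean of $\xi_t$ is
$$(1-\pi_t)u_t-\frac{b/2}{\|u_t\|^2+b/2}\,u_t=0.$$
Its second moment is at most
$$(1-\pi_t)\Big(\|u_t\|^2+\frac b2\Big)+\frac{b^2/4}{\|u_t\|^2+b/2}\le b.$$
So, the run is admissible by the tower property. It becomes inactive at step $t$ with probability at most $\mathbb E\pi_t+\mathbb P(v_t>b/2)$, and $\pi_t\le2\|u_t\|^2/b$. ∎

*Proof of Lemma 3.* In (2), $\gamma_i=(S+r)(\alpha^{i-1}-\alpha^i)$. Therefore $S-\theta_i+r=(S+r)\alpha^i$, the total is $S$, and the exponential and two-sided schedules satisfy, respectively,
$$\gamma_i=\frac{S-\theta_i+r}{n},\qquad \gamma_i=\frac{\min\{\theta_{i-1},\,S-\theta_i\}+r}{n}.\tag{11}$$
In the second formula, $n$ is the parameter of each half. In both cases, $n+1=1/(1-\alpha)\ge N/(2\Lambda)$. Hence $n\ge600T$ and $n\ge N/(4\Lambda)$. Since $r\le S$, we get $\bar\gamma\le2S/n\le8S\Lambda/N$.

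Suppose that $[\theta_{i-1},\theta_i)$ meets $I_t$. If $\eta$ is non-increasing from $t$ on, then $S-\theta_i\le S-s_{t-1}\le T\eta_t$. If it is non-decreasing up to $t$, then $\theta_{i-1}\le s_t\le T\eta_t$. Since $r\le\eta_t$, (11) gives $\gamma_i\le2T\eta_t/n\le\eta_t/300$.

Finally, the jumps of a unimodal schedule lie in its non-decreasing part, and each is more than twice the previous one. Thus $J(\eta)\le2\bar\eta$. ∎

### A.2 Proofs of Theorems 4 and 5

From now on, we write points of the plane as $x=(z,y)$. For a schedule $\gamma$, we put $\rho_i=\sum_{j>i}\gamma_j$, so that $\rho_0$ is its total. In this subsection, $S=\sqrt T$. We use three ingredients.

**Deterministic perturbations.** Let $e_1,\dots,e_N$ be deterministic vectors with $\sum_i\|e_i\|^2\le1/5$. By Lemma 2, some admissible run of $\gamma$ ends at the last point of $X_{i+1}=X_i-\gamma_i(\nabla f(X_i)+e_i)$ with probability at least $3/5$. So, if the risk is at most $1/2$, this point cannot have $\ell=1$.

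**The competitors.** For $\lambda\in(0,1]$, define $\eta^\lambda$ by
$$1/\eta^\lambda_t=1/h+\lambda\,(t-T/2)_+ .$$
By continuity, we can choose $h\in[1/S,2/S]$ so that the total is $S$. All steps lie in $[1/T,2/S]$, and their squares sum to at most $2$.

**A coordinate that forces a large total.** Both objectives contain the term $y^2/S$, with $y_1=100$, and both criteria equal $1$ when $y>50$. Under $\eta^\lambda$ or its mirror image, the final $y$ has mean at most $100e^{-2}<14$ and variance at most $2$. So, it exceeds $50$ with probability less than $0.01$. On the other hand, the noiseless run of a schedule $\gamma$ ends with $y\ge100(1-2\rho_0/S)$. Hence, risk at most $1/2$ forces $\rho_0\ge S/4$.

*Proof of Theorem 4.* For each $\lambda=3^{-k}\in[12/S,1]$ with integer $k$, take
$$f=\frac\lambda2z^2+\frac{y^2}{S},\qquad x_1=(0,100).$$
Let $\ell=0$ if $|z|\le5/(\lambda\sqrt T)$ and $y\le50$, and let $\ell=1$ otherwise. Here $\Delta=10^4/S\le1$.

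Consider $\eta=\eta^\lambda$, and set $\eta_0=h$. We have $\mathbb Ez_{t+1}^2\le(1-\lambda\eta_t)^2\,\mathbb Ez_t^2+\eta_t^2$. By induction, $\mathbb Ez_{t+1}^2\le\eta_t/\lambda$. In the constant phase this follows from $(1-\lambda h)^2\le1-\lambda h$, and afterwards from $1-\lambda\eta_t=\eta_t/\eta_{t-1}$. Thus $\mathbb Ez_{T+1}^2\le2/(\lambda^2T)$, and the risk is at most $0.08+0.01$.

Now let $\gamma$ have risk at most $1/2$ on this problem. Let $\mathcal I=\{i\ge1:1/\lambda\le\rho_i<3/\lambda\}$ and $m=|\mathcal I|$. Since $\rho_0\ge3/\lambda$ and the steps are at most $1/2$,
$$1/\lambda\le\sum_{i\in\mathcal I}\gamma_i\le3/\lambda.$$
For $i\in\mathcal I$, we have $\prod_{j>i}(1-\lambda\gamma_j)\ge e^{-2\lambda\rho_i}\ge e^{-6}$. So, the perturbation equal to $(-1/\sqrt{5m},0)$ on $\mathcal I$ and to zero elsewhere leads to a final $z\ge e^{-6}/(\lambda\sqrt{5m})$. This forces $m\ge cT$. The sets $\mathcal I$ are disjoint for the $\Theta(\ln T)$ values of $\lambda$, which proves part 1.

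For part 2, take $\lambda=1$. Some $i\in\mathcal I$ has $\gamma_i\le3/m\le C/T$. An exponential schedule satisfies $\gamma_j=\gamma_N+(1/\alpha-1)\rho_j$. For $j\le i$, this gives $\gamma_j\le\gamma_i\rho_j/\rho_i\le\gamma_i\rho_j$, so $\rho_{j-1}\le(1+C/T)\rho_j$. Hence $S/4\le\rho_0\le3e^{CN/T}$, and $N\ge cT\ln T$.

A cosine schedule has total $\gamma_0(N-1)/2$, so $\gamma_0\ge S/(2N)$. Moreover, $\gamma_{N-j}=\gamma_0\sin^2\frac{j\pi}{2N}\ge\gamma_0j^2/N^2$. The first index of $\mathcal I$ is at most $N-m$, so $\sum_{j<m}\gamma_0j^2/N^2<3$. Therefore $N\ge cmS^{1/3}\ge cT^{7/6}$. ∎

*Proof of Theorem 5.* Let $f=\phi(z)+y^2/S$, where
$$\phi'(z)=-\operatorname{sign}(z)\min\{|z|,\,(40-|z|)_+\}.$$
Let $\eta$ be the mirror image of $\eta^1$, so that $1/\eta_t=1/h+(T/2+1-t)_+$. Define $\eta_0$ by the same formula. Start from $z_1=30S\eta_0\le60/S$ and $y_1=100$. Let $\ell=0$ if $z>0$ and $y\le50$, and let $\ell=1$ otherwise. Then $L=1$ and $\Delta\le401$.

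Let $\zeta_t$ be the first coordinate of the noise. By the maximal inequality for martingales, with probability at least $0.94$,
$$\max_t\Big|\sum_{j\le t}\zeta_j\Big|\le5S\qquad\text{and}\qquad\max_t\Big|\sum_{j\le t}\eta_j\zeta_j\Big|<10.$$
Work on this event. For $t\le T/2+1$, we have $1+\eta_t=\eta_t/\eta_{t-1}$. So, as long as $|z_1|,\dots,|z_t|\le20$,
$$z_{t+1}=\eta_t\Big(30S-\sum_{j\le t}\zeta_j\Big)\ge25S\eta_t.$$
This bound is positive, and it is at least $25$ for $t=T/2+1$. Hence, $z$ leaves $[-20,20]$ on the right. After that time, the drift is non-negative while $z>0$, and the accumulated noise moves $z$ by less than $20$. So $z$ stays positive, and the risk is at most $0.06+0.01$.

Now let $\gamma$ be non-increasing, with risk at most $1/2$. Let $m$ be the first index with $\theta_m\ge1$, so that $\theta_m\le3/2$. Apply the perturbation $(1/\sqrt{5m},0)$ during the first $m$ steps, and none afterwards. During these steps $|z|\le2e^{3/2}<20$, so the dynamics are linear, and
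$$\frac{z_{m+1}}{\prod_{i\le m}(1+\gamma_i)}\le\frac{60}{S}-\frac{e^{-3/2}}{\sqrt{5m}}.$$
If $z_{m+1}<0$, then $z$ stays negative until the end. Hence $m\ge cT$. Monotonicity gives $(m-1)\gamma_m<1$ and $N\gamma_m\ge\rho_0-1$. Therefore $N\ge(m-1)(S/4-1)\ge cT^{3/2}$. ∎

### A.3 Proof of Theorem 6

**The function.** Let $K=2\cdot10^8$, $c=1/(22400K)$, and $S=\eta T$. Put
$$G^2=\frac K\eta,\qquad\gamma_*=\frac1{4c\eta S},\qquad w^2=\frac{\gamma_*}2,\qquad m=\Big\lceil\frac{14G^2}{w^2}\Big\rceil+3.$$
Then $w^2\le CT^{-1/3}$ and $m\le112cKS+4\le S/100$. Define the grid $a_k=-G-(m-k)w$ for $0\le k\le m$. Let $\phi(a_0)=0$ and
$$\phi'(z)=\begin{cases}0,&z\le a_0,\\ -w/8+\min_k|z-a_k|,&a_1\le z\le a_{m-1},\\ -(z+G),&-G\le z\le0,\\ -G,&z\ge0,\end{cases}$$
with linear interpolation on $[a_0,a_1]$ and $[a_{m-1},a_m]$. Thus, $\phi$ slopes downward at every interior grid point, although it rises from each such point to the next. Take
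$$f(z,y)=\phi(z)+\tfrac12y^2+\tfrac13(z-y)_+^2,\qquad x_1=(a_0,0).$$
Since $\phi'$ is $1$-Lipschitz, $\nabla f$ is $3$-Lipschitz.

The function $\phi$ gains $w^2/8$ on each of the $m-2$ middle cells and loses $w^2/16$ on each end cell. So $\phi(-G)=(m-3)w^2/8\ge7G^2/4$, and $\phi(0)\ge5G^2/4$. For $z\ge0$, minimizing over $y$ gives $f\ge\phi(0)-Gz+z^2/5\ge0$. For $z\le0$, we have $f\ge\phi\ge-w^2$. Hence $\Delta\le w^2$.

**The criterion.** Introduce the affine coordinates
$$P=1-\frac{2z+y}{6G},\qquad Q=1+\frac{2(2y-z)}{G}.$$
The axis $y=0$ is the line $Q=6P-5$. We also have
$$z=G\big(\tfrac52-\tfrac{12}5P-\tfrac1{10}Q\big),\qquad z-y=G\big(\tfrac32-\tfrac65P-\tfrac3{10}Q\big).$$
So, if $P\le1$ and $Q\le1$, then $z\ge0$ and $z\ge y$. In this region, a direct computation gives $\langle\nabla P,\nabla f\rangle=P/3$ and $\langle\nabla Q,\nabla f\rangle=2Q$. A noiseless step of size $h$ therefore acts there as
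$$(P,Q)\mapsto\big((1-h/3)P,\ (1-2h)Q\big).\tag{12}$$

The gradient flow from the origin follows the curve $Q=P^6$. We place a barrier slightly below it:
$$\Psi(P)=\begin{cases}0,&P\le0,\\ P^6\big(1-\eta(1-P)^2\big),&0\le P\le1,\\ 6P-5,&P\ge1,\end{cases}\qquad V=Q-\Psi(P).$$
The function $\Psi$ is continuously differentiable. It is convex, because $\Psi''=P^4\big(30-\eta(30-84P+56P^2)\big)\ge0$ on $[0,1]$. Hence $0\le\Psi'\le6$, $V$ is concave, and
$$\nabla V=\frac1G\Big(-2+\frac{\Psi'}3,\ 4+\frac{\Psi'}6\Big),\qquad\|\nabla V\|^2\le\frac{29}{G^2}.$$
Let $\ell$ be the indicator of $\{V\ge\eta/512\}$.

**Part 1: constant steps stay below the barrier.** Let $\Phi(x)=x-\eta\nabla f(x)$. We first show that $V(x)=0$ implies $V(\Phi(x))\le0$.

If $P\ge1$, then $x$ lies on the half-axis $\{z\le0,\ y=0\}$. Its image stays on the axis, where $V\le0$ by the convexity of $\Psi$. If $P\le0$, then (12) gives $V(\Phi(x))=0$. If $0\le P\le1$, let $P'=(1-\eta/3)P$. We have $(1-\eta/3)^6\ge1-2\eta+\eta^2$ and $(1-P')^2\le(1-P)^2+2\eta/3$. Thus,
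$$\Psi(P')\ge(1-2\eta)\Psi(P)+P^6\big(\eta^2(1-\eta)-\tfrac23\eta^2\big)\ge(1-2\eta)\Psi(P).$$
By (12), this proves the claim.

Next, let $\nu=\frac G{10}(-1,2)$. Moving along $\nu$ leaves $P$ fixed and increases $Q$ at unit rate. So, for any $x$, the point $x^\circ=x-V(x)\nu$ satisfies $V(x^\circ)=0$. From the formula for $f$,
$$\nabla f(x)-\nabla f(x^\circ)=V(x)\,\omega,\qquad\omega=\frac G{10}\big(-\beta-2\kappa,\ 2+2\kappa\big),$$
for some $\beta\in[-1,1]$ and $\kappa\in[0,1]$. At every point, $\langle\nabla V,\nu\rangle=1$ and
$$\langle\nabla V,\omega\rangle=\frac{(2-\Psi'/3)(\beta+2\kappa)+(4+\Psi'/6)(2+2\kappa)}{10}\in[0.6,\,2.6].$$
Since $\Phi(x)=\Phi(x^\circ)+V(x)(\nu-\eta\omega)$ and $2.6\eta<1$, the concavity of $V$ at $\Phi(x^\circ)$ gives
$$V(\Phi(x))\le(1-0.6\eta)\,V(x)_+ .$$

Using concavity once more, every admissible run satisfies
$$V(x_{t+1})\le(1-0.6\eta)V(x_t)_+-\eta\langle\nabla V(\Phi(x_t)),\xi_t\rangle.$$
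Therefore $\mathbb EV(x_{t+1})_+^2\le(1-0.6\eta)\,\mathbb EV(x_t)_+^2+29\eta^2/G^2$. As $V(x_1)=0$, we obtain
$$\mathbb EV(x_{T+1})_+^2\le50\eta/G^2=50\eta^2/K.$$
By Markov's inequality, the risk is at most $50\cdot512^2/K<1/10$.

**Part 2: a schedule that cools down crosses the barrier.** The schedule $\gamma$ has at most $c\eta S^2$ steps. Hence, its steps smaller than $\gamma_*$ sum to at most $S/4$. By unimodality, the other steps form a block of consecutive indices, with total at least $3S/4$. We describe an admissible run whose noise acts only on $z$. Before the block, we use no noise, and the iterate stays at the critical point $x_1$.

*Climbing.* Use the first steps of the block, until their sum reaches $S/4$, as follows.

- From $a_k$ with $0\le k<m$, move to $a_{k+1}$ with probability $\gamma_i/8$.
- From $a_0$, also move to $a_0-9w$ with probability $\gamma_i/72$. In that case, abandon the attempt and use no more noise.
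- In all other cases, stay in place.

The mean displacement from $a_k$ is $-\gamma_i\phi'(a_k)$, and its variance is at most $\frac54\gamma_iw^2\le\gamma_i^2$. So, (A2) holds. The attempt is abandoned with probability at most $1/10$. The upward moves are driven by independent Bernoulli variables whose means sum to at least $S/32\ge3m$. By Chebyshev's inequality, the iterate ends this phase at $(-G,0)$ with probability at least $0.89$.

*Release.* The next step still belongs to the block. From the critical point $(-G,0)$, move by $\varepsilon$ with probability $0.9$ and by $-9\varepsilon$ otherwise. This is admissible for $0\le\varepsilon\le\gamma_*/3$. Use no noise afterwards. At least $S/4\ge T^{2/3}/4$ units of time remain.

Consider the trajectory from $(-G+\varepsilon,0)$. Each step multiplies $z+G$ by $1+\gamma_i$, until $z\ge0$. If this first happens at step $j$, the iterate then has
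$$P=1-\chi,\qquad Q=1-6\chi,\qquad0\le\chi\le\gamma_j/3,$$
and (12) applies to all later steps.

The final value of $P$ is continuous in $\varepsilon$. It equals $4/3$ for $\varepsilon=0$. For $\varepsilon=\gamma_*/3$, the trajectory reaches $P\le1/2$ within time $O(1+\ln(G/\gamma_*))=O(\ln T)$. Hence, we can choose $\varepsilon$ so that the final value of $P$ is exactly $1/2$.

*Descent.* With this choice, (12) shows that $\rho_j\le3\ln2$. Since $\gamma$ cools down, all steps from $j$ on are at most $c\eta$, and they sum to at most $3$. For $0\le\chi\le1/18$, we have $(1-\chi)^6\le1-6\chi+15\chi^2$, and hence
$$\frac{1-6\chi}{(1-\chi)^6}\ge1-27\chi^2.$$
We apply this at step $j$, and with $\chi=\gamma_i/3$ at each later step. The last iterate then satisfies
$$\frac Q{P^6}\ge1-3\sum_{i\ge j}\gamma_i^2\ge1-9c\eta.$$
Since $P=1/2$ and $\Psi(1/2)=(1-\eta/4)/64$, we conclude that
$$V\ge\frac{\eta/4-9c\eta}{64}\ge\frac{\eta}{512}.$$
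This happens with probability at least $0.89\cdot0.9>3/4$. ∎
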